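# How Many Heads Does a Student Need to Beat Its Teacher on Several Losses at Once?

Claude

*Autonomous unpublished manuscript*

## Abstract

The misfit-gain inequality says that a strong model obtained by projecting a weak teacher onto a convex class outperforms the teacher by at least their misfit. It holds for every Bregman divergence, but each divergence gives a different student. We ask what one student needs in order to have a guarantee for a whole family of losses. With true labels, the realizable target itself is optimal for all of them. With weak labels, the student must in general pool several models ("heads") from the class nonlinearly. We show that the number of heads required is exactly the dimension $r$ of the linear span of the losses. With $r$ heads, a misfit-gain inequality holds for all the losses simultaneously, with the largest possible misfit term. With fewer heads, there are teachers to whom every student loses, whatever its pooling rule. For all bounded proper losses in binary classification, the unavoidable excess loss with $k$ heads is $\Theta(1/k)$. For squared loss together with cross-entropy, we give an explicit two-head student and characterize the classes for which no pooling is needed.

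## 1 Introduction

In weak-to-strong generalization [2], a strong model learns from the outputs of a weaker one and is then judged against a ground truth that it never saw. Charikar, Pabbaraju and Shiragur [3] explained geometrically why this can work. If the truth lies in a convex class, then projecting the teacher onto that class lowers the squared loss by at least the student-teacher misfit. Mulgund and Pabbaraju [11] extended this to all Bregman divergences. For classification, they obtain convexity by training a convex combination of logistic probes.

This theory requires the loss to be chosen before training. A deployed model, however, is usually scored in several ways. The experiments of [11] report both cross-entropy and accuracy, and the authors point out that their guarantee covers only the former. Ordinary realizable learning has no such difficulty, since the target minimizes every Bregman divergence at once. So we ask: *can one weakly supervised student have a misfit-gain guarantee for several losses, and how many strong models must it contain?*

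Convex combinations do not suffice, however many terms they have. Already on two inputs, every member of a convex class can be worse than the teacher by an arbitrarily large factor in either squared loss or cross-entropy. We therefore let the student choose $k$ members of the convex class, which we call heads, and pool their outputs by an arbitrary rule. An entire convex combination, as used in [11], counts as one head.

Our main result is that **the number of heads needed equals the dimension of the linear span of the losses**. This holds in every output dimension, for any uniformly bounded family of Bregman divergences, smooth or not. Squared loss and cross-entropy need two heads, and adding accuracy makes it three. With that many heads, the gain on every loss is at least a *joint misfit*, up to an arbitrarily small error. The joint misfit involves no true labels, reduces to the usual misfit for one loss, and is the largest gain that any predictor can guarantee.

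The family of all bounded proper losses has infinite dimension, so no finite number of heads is safe for it. For binary labels we determine the optimal tradeoff up to a constant: $k$ heads lose $\Theta(1/k)$ to the teacher.

## 2 Related Work

The single-loss inequality is due to [3, 11]; Yao et al. [17] obtained the KL case concurrently with [11]. Xu et al. [18] remove convexity and realizability at the price of an explicit residual. These works analyze one divergence at a time.

The closest work on several losses is that of Mohri, Schneider and Wu [10], who study self-improvement by Bregman projection. They show that a minimax projection over a family of divergences need not improve the model, and they prove impossibility and rigidity results for improvement under a whole family. A related issue arises in forecasting. An incoherent forecast is dominated under each continuous strictly proper score [14], but the dominating forecast depends on the score; this is known as Bronfman's objection [13]. So it is known that one projection can fail to serve several losses. Our contribution is to determine what must replace it, with matching lower bounds. Our characterization of the exceptional classes resembles the description of contractive sets in $\ell_p$ by constraints on two coordinates [4].

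Omniprediction [7] also seeks one predictor for many losses. Gopalan et al. [8] use the approximate rank of a loss family as a function of the label. Gibbs and Tibshirani [6] ensemble one predictor per threshold loss, and Bateni et al. [1] study the minimum number of linear scores. In that literature, labels from the truth are available and the benchmark ranges over a class. Here the benchmark is the fixed teacher, and the unobserved truth ranges over the class.

Our upper bounds follow the principle that undominated rules are limits of Bayes rules [16], together with the game-theoretic reading of the Pythagorean inequality [9] and entropic smoothing [12]. The $\Omega(1/k)$ bound uses threshold losses [5] and an information bound familiar from sparse recovery [15].

## 3 Preliminaries

### 3.1 Bregman Divergences

Let $U\subset\mathbb R^n$ be nonempty, bounded, open and convex. A *generator* is a convex function $\psi:U\to\mathbb R$ with a fixed Borel choice of subgradient $\nabla\psi$. Put
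$$S_\psi(p,a)=\psi(a)+\langle\nabla\psi(a),p-a\rangle,\qquad D_\psi(p,a)=\psi(p)-S_\psi(p,a).$$
Here $p$ is the truth and $a$ is the prediction. We will often use that $D_\psi(p,a)-D_\psi(p,b)$ is affine in $p$.

A *loss family* $\mathcal L$ is a nonempty set of such divergences, all bounded on $U\times U$ by a common constant $B$. Its *rank* is the dimension of its linear span as a space of functions on $U\times U$.

For binary labels, $\psi(p)=p^2/2$ gives the squared loss $(p-a)^2/2$, and $\psi(p)=|p-1/2|$ gives the excess classification error. Negative entropy gives $D_{\rm KL}(p\|a)$, the excess cross-entropy. It is bounded on $U=(\eta,1-\eta)$ for each $0<\eta<1/2$. These three losses form a family of rank three.

### 3.2 Weak-to-strong Generalization

An *instance* consists of a random input $X$, a nonempty convex class $\mathcal F$ of measurable $U$-valued functions, and a measurable $U$-valued teacher $w$. We absorb the strong representation $h_s$ into $\mathcal F$ and the weak representation into $w$. As in [11], the unknown target $g$ lies in $\mathcal F$ and we work at the population level. A nonconvex class is replaced by its convex hull.

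A *predictor* $f$ is any $U$-valued measurable function of $X$ and of independent randomness $\xi$. Suppressing these arguments, its gain is
$$\mathrm{Gain}_D(g,f)=\mathbb E\,D(g,w)-\mathbb E\,D(g,f).$$

**Definition 3.1.** A *$k$-head student* is a predictor of the form $T(f_1(X),\dots,f_k(X),\xi)$, where $f_1,\dots,f_k\in\mathcal F$ and $T$ is measurable. The *unavoidable harm* is
$$\mathrm{Harm}_k(\mathcal L)=\sup_{\text{instances}}\ \inf_{k\text{-head }f}\ \sup_{D\in\mathcal L,\ g\in\mathcal F}\big(-\mathrm{Gain}_D(g,f)\big).$$

The heads and the pooling rule $T$ may depend on the instance and on $\mathcal L$, but not on $g$ or $D$. The student does not call the teacher at test time. Taking $\mathcal F=\{w\}$ shows that $\mathrm{Harm}_k\ge0$.

### 3.3 Joint Misfit

A *prior* $\pi$ is a finitely supported probability distribution on $\mathcal L\times\mathcal F$. Define
$$u_\pi(x,a)=\sum_{D,g}\pi(D,g)\big[D(g(x),w(x))-D(g(x),a)\big].$$

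**Definition 3.2.** The *joint misfit* of $\pi$ is $M(\pi)=\mathbb E\sup_{a\in U}u_\pi(X,a)$. We write $M^*=\inf_\pi M(\pi)$.

The supremum is measurable by Lemma A.2, and taking $a=w(x)$ shows that $M\ge0$. Suppose that $\mathcal L=\{D\}$, and let $\bar g\in\mathcal F$ be the mean of $\pi$. Then $u_\pi(\cdot,a)=D(\bar g,w)-D(\bar g,a)$, so $M(\pi)=\mathbb E\,D(\bar g,w)$. This is the misfit of [11], with the student in the first argument.

## 4 Main Results

Complete proofs are in the Appendix.

**Theorem 4.1 (Simultaneous Misfit-Gain Inequality).** *Let $\mathcal L$ have finite rank $r$. For every instance and every $\epsilon>0$, there are a prior $\pi$ and an $r$-head student $f$ such that*
$$\mathbb E\,D(g,f)\le\mathbb E\,D(g,w)-M(\pi)+\epsilon\qquad\text{for all }D\in\mathcal L,\ g\in\mathcal F.$$
*If every $D\in\mathcal L$ is convex in its second argument, then $f$ can be deterministic. Conversely, every predictor $f$ satisfies $\inf_{D,g}\mathrm{Gain}_D(g,f)\le M^*$.*

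*Proof Sketch.* Nearly minimize a smoothed joint misfit over priors, and predict by a softmax of $u_\pi(x,\cdot)$. Approximate first-order optimality gives the inequality. The span of $\mathcal L$ has a basis in which all members of $\mathcal L$ have nonnegative coordinates. Averaging the targets in $\pi$ once for each basis element gives $r$ heads that determine the softmax.

The count can be much smaller than one head per loss. The generators with $\psi''(p)=(p-\theta)^2$, for $\theta\in[0,1]$, give a continuum of losses, none of which is a positive combination of the others. Three heads serve them all.

Theorem 4.1 also applies with any other predictor in place of $w$, after absorbing its randomness into $X$. Hence whatever gains some predictor attains across targets and losses, an $r$-head student attains at least those gains, up to $\epsilon$. This includes predictors that call the teacher.

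The number of heads cannot be reduced for any loss family.

**Theorem 4.2 (The Number of Heads Is the Rank).** *For every loss family $\mathcal L$ and every integer $k\ge0$,*
$$\mathrm{Harm}_k(\mathcal L)=0\iff k\ge\operatorname{rank}\mathcal L.$$
*If $k<\operatorname{rank}\mathcal L$, positive harm already occurs for a class that is the convex hull of $k+1$ functions.*

*Proof Sketch.* Give each of $k+1$ linearly independent losses its own independent target, and let the teacher be a nearly optimal compromise among them. Any $k$ heads are constant along some direction of the input space. To match the teacher, the optimal score would have to be affine along that direction. Convexity then forces a linear relation among the losses.

For squared loss and cross-entropy on $(\eta,1-\eta)$, the hard class is the convex hull of two logistic probes, once the inputs are written as logits. Here we can also make two heads strictly win. Add a small independent perturbation $\pm\delta$ to the finitely valued teacher in the proof. The unperturbed teacher gains at least $\delta^2/2$ on both losses by strong convexity, so $M^*>0$. For small $\delta$, every one-head student still loses.

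Lower bounds against arbitrary pooling need an infinite input space. On a finite one, a generic head separates all inputs that $\mathcal F$ separates, and $T$ can be a lookup table.

Next, let $\mathcal L_{\rm all}$ consist of all divergences on $U=(0,1)$ with a generator satisfying $|\psi'|\le1$. It contains the excess risk of every $[0,1]$-valued proper loss for binary labels.

**Theorem 4.3 (All Bounded Proper Losses).** *For every $k\ge1$,*
$$\frac1{2048\,k}\le\mathrm{Harm}_k(\mathcal L_{\rm all})\le\frac1{k+1}.$$

*Proof Sketch.* For the upper bound, restrict predictions to $k+1$ quantiles of the teacher. One head suffices for each consecutive pair of quantiles. For the lower bound, the teacher reports the position of a spike among $128k$ noisy features. Matching it on all threshold losses requires locating the spike, which $k$ linear heads cannot do.

Unlike the error term in [11, Theorem 4.3], this error does not come from approximating a convex hull. It is present when the class is already convex.

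We finish with squared loss and cross-entropy, where the student is explicit. For the rest of this section, $X$ has finite support $\mathcal X$, the class $\mathcal F\subset(0,1)^{\mathcal X}$ is compact and convex, and $w\in(0,1)^{\mathcal X}$. For $\lambda\in[0,1]$, define the *gate*
$$\Gamma_\lambda(p,q)=\arg\min_{a\in(0,1)}\ (1-\lambda)\tfrac12(p-a)^2+\lambda D_{\rm KL}(q\|a).$$
Its value is the unique solution of
$$a=\alpha_\lambda(a)\,p+(1-\alpha_\lambda(a))\,q,\qquad \alpha_\lambda(a)=\frac{(1-\lambda)a(1-a)}{(1-\lambda)a(1-a)+\lambda}.\tag{1}$$
Thus the weights depend on the student's own confidence. The more confident the prediction, the more weight goes to the cross-entropy head.

**Theorem 4.4 (Two Gated Heads).** *Let $(\lambda,f_1,f_2)\in[0,1]\times\mathcal F^2$ minimize the joint misfit of the prior with mass $1-\lambda$ on (squared loss, $f_1$) and mass $\lambda$ on (KL, $f_2$). Let $f=\Gamma_\lambda(f_1,f_2)$, applied pointwise. Then for both losses $D$ and all $g\in\mathcal F$,*
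$$\mathrm{Gain}_D(g,f)\ge M^*\ge\tfrac12\,\mathbb E(f-w)^2.$$

The gate can be avoided only when the class expresses nothing more than bounds, implications and negations.

**Theorem 4.5 (When No Pooling Is Needed).** *The following are equivalent.*

1. *For every teacher, some $f\in\mathcal F$ has nonnegative gain for both losses and all $g\in\mathcal F$.*
2. *$\mathcal F$ is closed under all the gates $\Gamma_\lambda$.*
3. *$\mathcal F$ is defined by inequalities of the following forms, where $x\ne y$ and $c$ is a constant:*
$$g(x)\le c,\quad g(x)\ge c,\quad g(x)\le g(y),\quad g(x)\le1-g(y),\quad g(x)\ge1-g(y).$$

In particular, mixtures of regularized logistic probes fail this test. Write $\sigma$ for the sigmoid.

**Corollary 4.6.** *Let $\Theta\subset\mathbb R^{d+1}$ be compact, with nonempty interior and $\Theta=-\Theta$. Let $\mathcal F$ be the convex hull of the probes $\sigma(\langle v,h_s(\cdot)\rangle+b)$, for $(v,b)\in\Theta$. Suppose $h_s$ takes more than $d+1$ distinct values on $\mathcal X$. Then there is a teacher such that every $f\in\mathcal F$ is strictly worse than it, in squared loss or cross-entropy, for some target in $\mathcal F$.*

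Staying inside a convex class can cost an unbounded factor. Take two equally likely inputs, $0<\eta<1/4$ and $\beta=\eta^{3/4}/2$. Let $w=(\eta,\frac12)$, and let $\mathcal F$ be the segment joining $g^1=(2\eta,\frac12)$ to $g^2=(\eta,\frac12+\beta)$. Consider $f=(1-t)g^1+tg^2$.

For target $g^1$, the ratio of the student's squared loss to the teacher's is at least $t^2\beta^2/\eta^2=t^2/(4\sqrt\eta)$. For target $g^2$, the ratio of KL losses is at least
$$\frac{D_{\rm KL}(\eta\|(2-t)\eta)}{D_{\rm KL}(\frac12+\beta\|\frac12)}\ge\frac{(1-t)^2\eta/4}{4\beta^2}=\frac{(1-t)^2}{4\sqrt\eta}.$$
Here we used $D_{\rm KL}(p\|a)\ge(a-p)^2/(2a)$ for $a\ge p$, and $D_{\rm KL}\le\chi^2$. One of the two ratios is therefore at least $1/(16\sqrt\eta)$.

## 5 Conclusion and Future Work

Under weak supervision, each linearly independent loss costs one head, and that many heads give the optimal simultaneous misfit-gain inequality. Our results concern population quantities, and we have not addressed the sample or computational cost of minimizing the joint misfit. Two further questions remain. What is the rate in Theorem 4.3 for three or more classes? For losses that are not convex in the prediction, such as classification error, when can the pooling rule be made deterministic?

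## A Appendix

### A.1 Proof of Theorem 4.1

For a nonempty finite $A\subset U$, let $M_A(\pi)=\mathbb E\max_{a\in A}u_\pi(X,a)$. The first lemma does not need finite rank.

**Lemma A.1.** *For every such $A$ and every $\epsilon>0$, there are a prior $\pi$ and $\tau>0$ with the following property. The $A$-valued predictor defined by*
$$\Pr(f=a\mid X=x)\propto\exp(u_\pi(x,a)/\tau)\tag{2}$$
*has $\mathrm{Gain}_D(g,f)\ge M_A(\pi)-\epsilon$ for all $D\in\mathcal L$ and $g\in\mathcal F$.*

*Proof.* Choose $\tau>0$ with $\tau\log|A|\le\epsilon/2$, and put
$$\Phi(\pi)=\tau\,\mathbb E\log\sum_{a\in A}\exp(u_\pi(X,a)/\tau).$$
Since $|u_\pi|\le B$, we have $\Phi\ge M_A\ge-B$. Choose $\delta\in(0,1]$ with $\sqrt\delta\,(1+2B^2/\tau)\le\epsilon/2$, and a prior $\pi$ with $\Phi(\pi)\le\inf\Phi+\delta$.

Fix $(D,g)$, let $\pi'$ be the point mass there, and set $\phi(t)=\Phi((1-t)\pi+t\pi')$. Then
$$\phi'(0)=\mathrm{Gain}_D(g,f)-\mathbb E\,u_\pi(X,f).$$
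The second derivative is $1/\tau$ times an expected softmax variance of $u_{\pi'}-u_\pi$, so it is at most $4B^2/\tau$. Therefore, for $t\in[0,1]$,
$$-\delta\le\phi(t)-\phi(0)\le t\phi'(0)+2B^2t^2/\tau.$$
Taking $t=\sqrt\delta$ gives $\phi'(0)\ge-\epsilon/2$.

Finally, $\Phi(\pi)-\mathbb E\,u_\pi(X,f)$ is $\tau$ times the expected entropy of (2), which is at most $\epsilon/2$. Hence $\mathrm{Gain}_D(g,f)\ge\Phi(\pi)-\epsilon\ge M_A(\pi)-\epsilon$. ∎

**Lemma A.2.** *Let $\mathcal L$ have finite rank $r$.*

1. *Its span has a basis $K_1,\dots,K_r$ such that every $D\in\mathcal L$ equals $\sum_ic_i(D)K_i$ with $0\le c_i(D)\le B$.*
2. *For every $\epsilon>0$ there is a finite $A\subset U$ such that each $a\in U$ has some $a'\in A$ with $|D(p,a)-D(p,a')|\le\epsilon$ for all $D\in\mathcal L$ and $p\in U$.*

*Proof.* Evaluations at points of $U\times U$ span the dual of $\operatorname{span}\mathcal L$. Choose $r$ of them, at points $(p_i,a_i)$, that form a basis. Let $K_1,\dots,K_r$ be the dual basis. Then $c_i(D)=D(p_i,a_i)\in[0,B]$, which proves the first claim.

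Each $K_i$ is a linear combination of members of $\mathcal L$. So it is bounded, and $K_i(\cdot,a)-K_i(\cdot,b)$ is affine. Fix $b$. As $a$ varies, the tuples $(K_i(\cdot,a)-K_i(\cdot,b))_{i\le r}$ form a bounded subset of the finite-dimensional space of $r$-tuples of affine functions, with the supremum norm on $U$. Let $A$ index a finite $\epsilon/(1+rB)$-net of this subset. The second claim now follows from the first. ∎

*Proof of Theorem 4.1.* Take $A$ from Lemma A.2 with accuracy $\epsilon/2$, so that $M_A\ge M-\epsilon/2$. Lemma A.1 with accuracy $\epsilon/2$ then gives $\pi$ and $f$ satisfying the required inequality.

We show that $f$ has $r$ heads. Put
$$m_i=\sum_{D,g}\pi(D,g)c_i(D),\qquad f_i=\frac1{m_i}\sum_{D,g}\pi(D,g)c_i(D)\,g,$$
choosing $f_i\in\mathcal F$ arbitrarily if $m_i=0$. The coefficients are nonnegative, so $f_i\in\mathcal F$ by convexity. Since $K_i(\cdot,b)-K_i(\cdot,a)$ is affine,
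$$u_\pi(x,a)-u_\pi(x,b)=\sum_{i=1}^rm_i\big[K_i(f_i(x),b)-K_i(f_i(x),a)\big].$$
These differences determine (2). Thus (2) depends on $x$ only through $f_1(x),\dots,f_r(x)$.

If the losses are convex in the prediction, replace $f$ by $\mathbb E[f\mid X]$. This is a deterministic function of the same heads, and by Jensen's inequality no loss increases.

For the converse, any predictor $f$ and any prior $\pi$ satisfy
$$\inf_{D,g}\mathrm{Gain}_D(g,f)\le\mathbb E\,u_\pi(X,f)\le M(\pi).\qquad∎$$

### A.2 Proof of Theorem 4.2

For a function $W$ and a vector $d$, write $\Delta_dW(x)=W(x+d)+W(x-d)-2W(x)$.

**Lemma A.3.** *Let $\Omega$ be convex, and let $W$ be a finite convex function on an open convex set containing $\Omega$ and $\Omega\pm d$. If $\Delta_dW=0$ on $\Omega$, then $\langle z,d\rangle$ has the same value for all subgradients $z$ of $W$ at all points of $\Omega$.*

*Proof.* For $x\in\Omega$, let $b(x)=W(x+d)-W(x)=W(x)-W(x-d)$. If $z_x$ is any subgradient at $x$, the subgradient inequalities at $x\pm d$ give $\langle z_x,d\rangle=b(x)$. For $x,y\in\Omega$, we have
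$$W(y)+b(y)=W(y+d)\ge W(x)+\langle z_x,y-x\rangle+b(x),$$
and also $W(y)\le W(x)+\langle z_y,y-x\rangle$. Hence
$$b(x)-b(y)\le\langle z_y-z_x,\,y-x\rangle.$$
Divide $[x,y]$ into $m$ equal segments and apply this to each. Both sides telescope, giving $b(x)-b(y)\le\langle z_y-z_x,y-x\rangle/m$. Letting $m\to\infty$ and exchanging $x$ and $y$ shows that $b$ is constant. ∎

*Proof of Theorem 4.2.* If $k\ge\operatorname{rank}\mathcal L$, then Theorem 4.1 and $M\ge0$ give $\mathrm{Harm}_k=0$. Otherwise, put $r=k+1$ and choose linearly independent $D_1,\dots,D_r\in\mathcal L$, with generators $\psi_1,\dots,\psi_r$.

Linear independence is witnessed at finitely many points. So for some $t>0$ it still holds on $U_t\times U_t$, where
$$U_t=\{p\in U:\operatorname{dist}(p,\partial U)>t\}.$$
This set is open and convex. Let $\Omega=U_t^r$.

**The class.** Let $X$ be uniform on $U^r$. Let $g_j(x)=x_j$, and let $\mathcal F$ be the convex hull of $g_1,\dots,g_r$. Define
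$$S(x,a)=\sum_{j=1}^rS_{\psi_j}(x_j,a),\qquad W(x)=\sup_{a\in U}S(x,a).$$
Each $\psi_j$ is bounded, because it differs from $D_j(\cdot,a)$ by an affine function. Hence $S(x,a)=\sum_j[\psi_j(x_j)-D_j(x_j,a)]$ is bounded. It is affine in $x$, so $W$ is bounded, convex and continuous on $U^r$.

At $x=(a,\dots,a)$ the supremum is attained at $a$. Consequently $(\nabla\psi_j(a))_{j\le r}$ is a subgradient of $W$ there.

**Curvature of $W$.** For a unit vector $v\in\mathbb R^r$ and a coordinate vector $e_l\in\mathbb R^n$, let $d(v,l)=t(v_1e_l,\dots,v_re_l)$. Then $\Omega\pm d(v,l)\subset U^r$. Put
$$\gamma(v)=\max_{l\le n}\ \mathbb E\big[\mathbf 1_\Omega(X)\,\Delta_{d(v,l)}W(X)\big].$$
The integrands are nonnegative, and $\gamma$ is continuous by dominated convergence.

Suppose that $\gamma(v)=0$. By continuity of $W$, every $\Delta_{d(v,l)}W$ vanishes on $\Omega$. Lemma A.3, applied at the points $(a,\dots,a)$ for each $l$, shows that $\sum_jv_j\nabla\psi_j$ is constant on $U_t$. A convex function is the integral of its subgradients along a segment, so
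$$D_j(p,a)=\int_0^1\big\langle\nabla\psi_j(a+s(p-a))-\nabla\psi_j(a),\,p-a\big\rangle\,ds.$$
It follows that $\sum_jv_jD_j=0$ on $U_t\times U_t$, a contradiction. By compactness of the unit sphere, $\gamma_0=\min_v\gamma(v)>0$.

**The teacher.** Apply Lemma A.2 to $\{D_1,\dots,D_r\}$ with accuracy $\gamma_0/(4r)$. Let $w(x)$ maximize $S(x,\cdot)$ over the resulting finite set, breaking ties in a fixed order. Then
$$S(x,w(x))\ge W(x)-\gamma_0/4.$$

**Every $k$-head student loses.** Let $f$ have heads $f_i=\sum_j\beta_{ij}g_j$. Since $k<r$, the matrix $(\beta_{ij})$ has a unit vector $v$ in its kernel. Choose $l$ attaining $\gamma(v)$, and let $d=d(v,l)$. Define
$$\rho(x)=W(x)-\mathbb E_\xi\,S\big(x,T(f_1(x),\dots,f_k(x),\xi)\big)\ge0.$$
For $x\in\Omega$, the heads take the same values at $x$, $x+d$ and $x-d$. Since $S$ is affine in its first argument,
$$\rho(x+d)+\rho(x-d)=2\rho(x)+\Delta_dW(x)\ge\Delta_dW(x).$$
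Integrating over $\Omega$ and using that $X$ is uniform gives $2\,\mathbb E\rho(X)\ge\gamma_0$. Therefore
$$\sum_{j=1}^r\mathrm{Gain}_{D_j}(g_j,f)=\mathbb E\,S(X,f)-\mathbb E\,S(X,w)\le-\frac{\gamma_0}2+\frac{\gamma_0}4.$$
Some term is at most $-\gamma_0/(4r)$, and this bound does not depend on $f$. ∎

### A.3 Proof of Theorem 4.3

**Upper bound.** The function $p\mapsto S_\psi(p,a)-S_\psi(p,b)$ is affine with slope $\psi'(a)-\psi'(b)$. It is nonnegative at $a$ and nonpositive at $b$, so it has a zero in $(0,1)$. Hence
$$|D_\psi(p,a)-D_\psi(p,b)|\le|\psi'(a)-\psi'(b)|.\tag{3}$$

Let $Q$ be the quantile function of $w(X)$. By randomizing at atoms, we obtain a uniform variable $V$ on $(0,1)$ with $w(X)=Q(V)$ almost surely. Split $(0,1)$ into equal intervals $I_0,\dots,I_k$, and let $a_j$ be the value of $Q$ at the midpoint of $I_j$. Define the predictor $\tilde w=a_j$ on the event $V\in I_j$.

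The function $\psi'\circ Q$ is nondecreasing with values in $[-1,1]$. The integral over $I_j$ of its distance from its midpoint value is at most $|I_j|/2$ times its oscillation on $I_j$. These oscillations sum to at most $2$, so
$$\mathbb E|\psi'(w)-\psi'(\tilde w)|\le\frac1{k+1}.$$
Let $A=\{a_0,\dots,a_k\}$. By (3), every prior satisfies
$$M_A(\pi)\ge\mathbb E\,u_\pi(X,\tilde w)\ge-\frac1{k+1}.$$
Lemma A.1 therefore gives a predictor (2) all of whose gains are at least $-1/(k+1)-\epsilon$.

It remains to count its heads. For $1\le j\le k$,
$$u_\pi(x,a_j)-u_\pi(x,a_{j-1})=\sum_{\psi,g}\pi(D_\psi,g)\big[\psi'(a_j)-\psi'(a_{j-1})\big]\,g(x)+b_j,$$
where $b_j$ does not depend on $x$. The coefficients are nonnegative because $a_j\ge a_{j-1}$. So the sum is a nonnegative multiple of some $f_j\in\mathcal F$, and these $k$ heads determine (2). Now let $\epsilon\to0$.

**Lower bound.** Let $N=128k$ and $s^2=1/(64\log N)$. Let $Z$ be uniform on $\{1,\dots,N\}$. Independently, let $G$ have the law $\mathcal N(0,s^2I_N)$ conditioned on $\|G\|_\infty\le1/4$. The input is $X=(Z,h)$, where $h=e_Z+G$ is the strong representation. Take
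$$\mathcal F=\Big\{b+\tfrac14\langle v,h\rangle:\ b\in[\tfrac13,\tfrac23],\ \|v\|_1\le1\Big\}.$$
This class is convex. Its members take values in $(0,1)$ because $\|h\|_\infty/4\le5/16<1/3$. Put $\theta_i=\frac13+\frac i{3N}$ for $0\le i\le N$, and let $w=(\theta_{Z-1}+\theta_Z)/2$.

Let $D_\theta$ be generated by $|p-\theta|$, with subgradient $-1$ at $\theta$. Then
$$\mathrm{Gain}_{D_\theta}(g,f)=2\,\mathbb E\big[(g-\theta)(\mathbf 1\{f>\theta\}-\mathbf 1\{w>\theta\})\big].$$
Consider the $2N$ pairs of a loss and a target
$$\big(D_{\theta_{i-1}},\ \theta_{i-1}+h_i/4\big),\qquad\big(D_{\theta_i},\ \theta_i-h_i/4\big),\qquad1\le i\le N.$$
Given a $k$-head student $f$, set $\hat Z=i$ if $\theta_{i-1}<f\le\theta_i$. If there is no such $i$, set $\hat Z=0$, with the convention $h_0=0$. The sum of the $2N$ gains is $\frac12\mathbb E[h_{\hat Z}-h_Z]$.

We have $\mathbb E h_Z=1$ by the symmetry of $G$, and $h_{\hat Z}\le\mathbf 1\{\hat Z=Z\}+1/4$. So the sum of the gains is at most
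$$\tfrac12\big(\Pr(\hat Z=Z)-\tfrac34\big).\tag{4}$$

The variable $\hat Z$ is a randomized function of $\Pi h$, where $\Pi$ is the orthogonal projection onto the span of the heads' weight vectors. Extend this function measurably to all of $\Pi\mathbb R^N$, and first remove the conditioning on $G$. Mutual information is at most the average KL divergence from the conditional laws to any fixed law. Using the law of $\Pi G$ gives
$$I(Z;\Pi h)\le\frac1N\sum_{i=1}^N\frac{\|\Pi e_i\|^2}{2s^2}\le\frac k{2Ns^2}=\frac{\log N}4.$$
By Fano's inequality and $N\ge2^7$,
$$\Pr(\hat Z=Z)\le\frac{I(Z;\Pi h)+\log2}{\log N}\le\frac14+\frac17.$$

Restoring the conditioning changes any probability by at most the probability of the excluded event. That probability is at most $2N\exp(-1/(32s^2))=2/N\le1/64$. Hence $\Pr(\hat Z=Z)<1/2$, and (4) is at most $-1/8$. One of the $2N$ gains is then at most $-1/(16N)=-1/(2048k)$. ∎

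### A.4 Proof of Theorem 4.4

The objective defining $\Gamma_\lambda(p,q)$ has derivative
$$(1-\lambda)(a-p)+\lambda\,\frac{a-q}{a(1-a)}.$$
Its second derivative is at least $1$, since $q/a^2+(1-q)/(1-a)^2\ge1$. So the minimizer is unique, lies between $p$ and $q$, satisfies (1), and depends continuously on $(\lambda,p,q)$. The displayed derivative is nonincreasing in $p$ and $q$, so the gate is nondecreasing in both. By symmetry, $\Gamma_\lambda(1-p,1-q)=1-\Gamma_\lambda(p,q)$.

Averaging the targets attached to each loss does not change $u_\pi$. Every prior is therefore equivalent to one of the form in the theorem, and the pointwise maximizer $f_\pi$ of $u_\pi$ is the corresponding gate. By compactness, some such prior $\pi$ attains $M^*$. Put $f=f_\pi$.

Fix $(D,g)$, and let $\pi_t$ mix $\pi$ with weight $t\in(0,1]$ on $(D,g)$. Then
$$M^*\le M(\pi_t)=(1-t)\,\mathbb E\,u_\pi(X,f_{\pi_t})+t\,\mathrm{Gain}_D(g,f_{\pi_t})\le(1-t)M^*+t\,\mathrm{Gain}_D(g,f_{\pi_t}).$$
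Thus $\mathrm{Gain}_D(g,f_{\pi_t})\ge M^*$.

All the maximizers take values in a fixed compact subinterval of $(0,1)$. On that interval $u_{\pi_t}\to u_\pi$ uniformly as $t\to0$, and the limit has a unique maximizer. Hence $f_{\pi_t}\to f$, which gives $\mathrm{Gain}_D(g,f)\ge M^*$.

Finally, $u_\pi(x,w(x))=0$, so strong concavity gives $u_\pi(x,f(x))\ge\frac12(f(x)-w(x))^2$. Taking expectations proves the second inequality. ∎

### A.5 Proofs of Theorem 4.5 and Corollary 4.6

*Proof of Theorem 4.5.*

**2 ⇒ 1.** The student of Theorem 4.4 belongs to $\mathcal F$.

**1 ⇒ 2.** Take the teacher $w=\Gamma_\lambda(f_1,f_2)$, with $f_1,f_2\in\mathcal F$. For the corresponding prior, $u_\pi(x,\cdot)$ has its unique maximum, equal to $0$, at $w(x)$. If $f$ has nonnegative gains, then $\mathbb E\,u_\pi(X,f)\ge0$, which forces $f=w$. Hence $w\in\mathcal F$.

**3 ⇒ 2.** Gates lie between their arguments, are monotone, and commute with $p\mapsto1-p$. They therefore preserve each listed inequality.

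**2 ⇒ 3.** We first show that normal vectors split. For $f\in\mathcal F$, let
$$\mathcal N(f)=\{\nu\in\mathbb R^{\mathcal X}:\langle\nu,g-f\rangle\le0\text{ for all }g\in\mathcal F\}.$$
Let $\Lambda$ be the diagonal matrix with entries $\alpha_{1/2}(f(x))\in(0,1)$. By (1), for $g\in\mathcal F$ and $t\downarrow0$,
$$\Gamma_{1/2}(f+t(g-f),\,f)=f+t\Lambda(g-f)+o(t),$$
$$\Gamma_{1/2}(f,\,f+t(g-f))=f+t(I-\Lambda)(g-f)+o(t).$$
Both points lie in $\mathcal F$. So the closed convex cone $\mathcal N(f)$ is invariant under $\Lambda$ and $I-\Lambda$.

For continuous $\phi\ge0$ on $[0,1]$, the cone is then invariant under the Bernstein polynomials
$$\sum_{j=0}^m\phi(j/m)\binom mj\Lambda^j(I-\Lambda)^{m-j},$$
and hence under their limit $\phi(\Lambda)$. Since $\alpha_{1/2}(a)$ is a strictly decreasing function of $|a-1/2|$, we conclude:

> (∗) If $\nu\in\mathcal N(f)$, then its restriction to any level set of $|f-1/2|$, extended by zero, also lies in $\mathcal N(f)$.

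*Suppose first that $\mathcal F$ has nonempty interior.* Let $P$ be the set defined by all the listed inequalities that are valid on $\mathcal F$, and assume $P\ne\mathcal F$. A segment from an interior point of $\mathcal F$ to a point of $P\setminus\mathcal F$ meets $\Sigma=\partial\mathcal F\cap\operatorname{int}P$. So $\Sigma$ is a nonempty, relatively open part of $\partial\mathcal F$, and it has positive $(|\mathcal X|-1)$-dimensional Hausdorff measure.

Let $H$ be one of the hyperplanes $g(x)=g(y)$ or $g(x)=1-g(y)$, with $x\ne y$. If $H$ meets $\operatorname{int}\mathcal F$, then $H\cap\partial\mathcal F$ is the boundary in $H$ of a convex set, and has measure zero. Otherwise $\mathcal F$ lies on one side of $H$. Then so does $P$, and $H$ misses $\Sigma$.

Some $f\in\Sigma$ therefore avoids all these hyperplanes, which means that the numbers $|f(x)-1/2|$ are distinct. Being a boundary point, $f$ has a nonzero normal vector. By (∗), either $e_x$ or $-e_x$ lies in $\mathcal N(f)$ for some $x$. A coordinate bound valid on $\mathcal F$ is then tight at $f$, contradicting $f\in\operatorname{int}P$.

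*Now let $\mathcal F$ be arbitrary.* Call $x$ and $y$ equivalent if $g(x)=g(y)$ throughout $\mathcal F$, or if $g(x)=1-g(y)$ throughout $\mathcal F$. Finitely many proper affine subspaces of its affine hull cannot cover the relative interior of $\mathcal F$. So there is a relative interior point $f$ at which the level sets of $|f-1/2|$ are exactly the equivalence classes.

At this point $\mathcal N(f)=L^\perp$, where $L=\operatorname{span}(\mathcal F-f)$. By (∗), $L^\perp$ is invariant under the orthogonal projection onto each class of coordinates. Hence so is $L$. Thus $L$ is the direct sum of its restrictions to the classes, and each restriction has dimension at most one.

Keep one coordinate from each class where that dimension is one. If none is kept, $\mathcal F$ is a single point and we are done. Otherwise, the projection of $\mathcal F$ onto the kept coordinates is compact, convex and closed under gates, and it has nonempty interior. By the previous case, it is defined by listed inequalities. Every other coordinate is determined by an equation $g(x)=c$, $g(x)=g(y)$ or $g(x)=1-g(y)$. Each such equation is a pair of listed inequalities. ∎

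*Proof of Corollary 4.6.* The class $\mathcal F$ is compact and invariant under $g\mapsto1-g$. Suppose that it satisfies condition 3 of Theorem 4.5. By this invariance, each valid two-coordinate inequality holds with equality throughout $\mathcal F$.

Since $\Theta$ has interior, the identity $g(x)=g(y)$ forces $h_s(x)=h_s(y)$. The identity $g(x)=1-g(y)$ would force $(h_s(x),1)=-(h_s(y),1)$, which is impossible. So $\mathcal F$ is the box of all functions of $h_s$ satisfying
$$1-m(x)\le g(x)\le m(x),\qquad\text{where }m(x)=\max_{g\in\mathcal F}g(x)>\tfrac12.$$

The vertices of this box are extreme points of $\mathcal F$, so they are single probes. They realize every sign pattern of $g-1/2$ on the distinct values of $h_s$. But affine functions on $\mathbb R^d$ cannot realize all sign patterns on more than $d+1$ points. Hence condition 3 fails, and so does condition 1. ∎
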